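# Classifying Patterns, Features and Aggregators to Decide Which Time-Series Constraints Have a Window Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *window equation* computes the value of a time-series constraint on any window of a sequence from registers stored at the two ends of the window, as prefix sums do for sums. The registers have logarithmic size and may not depend on the window size. We consider sequences of $n$ integers from $[-n,n]$, any regular pattern, the features `one`, `width`, `surf`, `max`, `min`, and the aggregators `Sum`, `Max`, `Min`. We prove that the optimal number of registers per position is either $O(1)$ or $\Theta(\log n)$, and we give a decidable criterion that tells which.

## 1 Introduction

Time-series constraints [1,2] aggregate a feature over the maximal occurrences of a regular pattern. Beldiceanu, Carlsson, Quimper and Restrepo [3] imposed them on sliding windows. For the `Sum` aggregator they evaluate a window by three variants of the identity

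$$\text{window}=\text{prefix}+\text{suffix}-\text{whole sequence},$$

and they give sufficient conditions for each variant when the pattern is reversible and convex. Their classification leaves out three catalogue patterns that have no reverse in the catalogue, and it leaves the aggregators `Max` and `Min` open. It also has two entries, `Zigzag` with the features `max` and `min`, for which all three variants fail.

Such a failure may only mean that the right equation has not been found. We therefore ask for which constraints there is *any* equation that obtains the value of a window from a constant number of values precomputed at its two ends.

**Example 1.** Let $\Sigma=\{<,=,>\}$, and count the maximal occurrences of the pattern ${<}\Sigma^*{>}\mid{=}$ in the sequence $0\,1\,1\,0\,0\,1\,1\,0$. The window $[4,5]$ has one. The prefix $[1,5]$ and the suffix $[4,8]$ have two each, and the whole sequence has one. All three equations of [3] thus return $3$ instead of $1$. We will see that this constraint has a correct equation with a constant number of registers, while the two `Zigzag` constraints have none.

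In the language of graph algorithms, we are asking for a labelling scheme [13]. The general theorem of Courcelle and Vanicat [8] gives labels of $O(\log n)$ bits for monadic second-order properties of a window. For monadic second-order optimisation functions, such as the number of maximal occurrences, it gives $O(\log^2 n)$ bits. Lower bounds of $\Omega(\log^2 n)$ bits are known for particular functions, such as distance and flow in trees [11,14]. Related work without the restriction to two labels covers the counting of dictionary words in a window [7] and aggregation over regular matches in a whole text [9]. We know of no earlier classification of regular patterns by label size.

*Contributions and methodology.* We obtain the following results for an arbitrary regular pattern, on sequences of $n$ integers from $[-n,n]$.

- With `Sum` and the features `one`, `width` and `surf`, a constant number of registers always suffices. This number is $O(d^4)$ if the pattern has a deterministic automaton with $d$ states. For counting, this removes a factor $\log n$ from the bound of [8].
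- For each of the fifteen pairs of an aggregator and a feature, the optimal number of registers is $O(1)$ or $\Theta(\log n)$. Four decidable pattern properties determine which (Theorem 6).
- For `Sum` and the 22 catalogue patterns, the two `Zigzag` entries are the only ones that need more than a constant number of registers.

We proceed in three steps.

- We show that the maximal occurrences of any window consist of a few slices of precomputed lists and a few further occurrences, and that the two ends of the window identify all of them.
- When the relevant pattern properties fail, we evaluate these pieces with a constant number of registers.
- When one of them holds, we use it to encode range maxima.

As in [3], the same registers must serve all window sizes. Our lower bounds do not apply to registers built for a single size, where even range maxima need only two values per position [12].

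Section 2 fixes the model and Section 3 defines the pattern properties. Section 4 decomposes a window, decides the properties, proves the upper and lower bounds, and assembles the classification.

## 2 Background

*Words and patterns.* The *signature* of an integer sequence $x_1\dots x_n$ is the word $s_1\dots s_{n-1}$ over $\Sigma$ in which $s_t$ compares $x_t$ with $x_{t+1}$. We write $s[\ell,r]=s_\ell\dots s_{r-1}$, so the letters lie between the *positions* $1,\dots,n$. A word is *mixed* if it contains both $<$ and $>$.

A *pattern* $\sigma$ consists of a non-empty regular language $\mathcal L\subseteq\Sigma^+$ and two integers $b_\sigma,a_\sigma\ge0$ whose sum is at most the length of a shortest word of $\mathcal L$. We fix a complete deterministic automaton $(Q,\delta,q_0,F)$ for $\mathcal L$ with $d$ states, so that $a_\sigma+b_\sigma<d$. We put $\tau(\ell,r)=\delta(q_0,s[\ell,r])$.

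An *occurrence* is an interval $[\ell,r]$ with $s[\ell,r]\in\mathcal L$. Its *length* is $r-\ell$ and its *core* is $[\ell+b_\sigma,r-a_\sigma]$. For a window $[i,j]$, let $M(i,j)$ be the set of occurrences that are maximal under inclusion among those contained in $[i,j]$. The maximal occurrences of a word are defined in the same way.

*Time-series constraints.* The features `one`, `width`, `surf`, `max` and `min` of an occurrence are, respectively, $1$, the size of its core, and the sum, maximum and minimum of $x$ on its core. For a feature $f$ and an aggregator $g\in\{\mathtt{Sum},\mathtt{Max},\mathtt{Min}\}$, the *contribution* $R(i,j)$ is the result of applying $g$ to the values $f(o)$ with $o\in M(i,j)$. It takes a fixed default value when $M(i,j)$ is empty, namely $0$ for `Sum`.

*Window equations.* A *register* holds $\lceil\log_2 n\rceil$ bits. An integer of absolute value $n^{O(1)}$ therefore fits in $O(1)$ registers.

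**Definition 1.** A *window equation with $k$ registers* for $(g,f,\sigma)$ and length $n$ assigns, for each $x\in[-n,n]^n$, a *label* $\lambda_x(t)$ of $k$ registers to each position $t$. There must be a function $\Phi$, independent of $x$, such that
$$R(i,j)=\Phi(\lambda_x(i),\lambda_x(j))\qquad\text{for all }1\le i<j\le n.$$
The *cost* of $(g,f,\sigma)$ is the least such $k$, as a function of $n$.

The equations of [3] have this form. Their labels hold a prefix value, a suffix value, the total, and the data for an emptiness test. In what follows, bounds stated in terms of $d$ assume $n\ge d$ and have absolute constants. All other constants may depend on $\sigma$.

**Lemma 1.** *Let $o_k=[\ell_k,r_k]$, for $k=1,2,\dots$, be the members of $M(i,j)$ ordered by left end.*

1. *Both $\ell_k$ and $r_k$ are strictly increasing.*
2. *Each position lies in at most $d$ members.*
3. *For $\mu\le\nu$ we have $M(\ell_\mu,r_\nu)=\{o_\mu,\dots,o_\nu\}$.*

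*Proof.* Item 1 holds because no member contains another.

For item 2, suppose that $o_k$ and $o_{k'}$, with $k<k'$, contain $t$ and satisfy $\tau(\ell_k,t)=\tau(\ell_{k'},t)$. Then $[\ell_k,r_{k'}]$ is an occurrence, which contradicts maximality.

For item 3, an occurrence in $[\ell_\mu,r_\nu]$ lies in some $o_k$. If $k<\mu$, it lies in $[\ell_\mu,r_k]\subseteq o_\mu$. Symmetrically, if $k>\nu$, it lies in $o_\nu$. ∎

## 3 Pattern Properties

**Definition 2.** A pattern is *oscillating* if there are a mixed word $w$ and a word $w'$ such that $w(w'w)^*\subseteq\mathcal L$.

**Definition 3.** A pattern is *scattered* if, for every $k$, some word has $k$ non-overlapping mixed factors, each containing the first letter of a maximal occurrence of that word.

**Definition 4.** A pattern is *many-long* if, for every $k$, some word has at least $k$ maximal occurrences of length at least $k$.

**Definition 5.** A pattern is *all-long* if, for every $k$, some word has at least $k$ maximal occurrences and none of length less than $k$.

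**Example 2.**

- `Zigzag` consists of the words of length at least three in which $<$ and $>$ alternate. It is oscillating, with $w={<}{>}{<}$ and $w'={>}$.
- The pattern ${<}\Sigma^*{>}$ is oscillating. It has none of the other three properties, since a word has at most one maximal occurrence.
- The pattern ${=}^+\mid{<}\mid{>}$ is many-long. It is not all-long, since a word with two maximal occurrences has one of length one.

**Lemma 2.** *A pattern that is not oscillating is scattered.*

*Proof.* Take $w\in\mathcal L$ and let $y=w{<}{>}$. Suppose that a power of $y$ has a factor $v\in\mathcal L$ of length at least $d|y|$. Write $v=z^mz'$, where $z$ is a rotation of $y$, the word $z'$ is a proper prefix of $z$, and $m\ge d$.

Two of the states $\delta(q_0,z^0),\dots,\delta(q_0,z^d)$ coincide. Hence there is $p\ge1$ with $z^{m+ep}z'\in\mathcal L$ for all $e\ge0$. Define $v'$ by $vv'=z^{p(m+1)}$. Then $v$ is mixed and $v(v'v)^*\subseteq\mathcal L$, a contradiction.

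So in a power of $y$, each copy of $w$ lies in a maximal occurrence shorter than $d|y|$. Any $d+1$ consecutive copies of $y$ therefore contain the first letter of a maximal occurrence. ∎

## 4 Window Equations

### 4.1 Decomposing the Occurrences in a Window

The set $M(i,j)$ can have arbitrarily many members that are not in $M(1,n)$, so one list of occurrences is not enough. We will show that, near any position, $M(i,j)$ agrees with the maximal occurrences of one of only $(d+1)^2$ windows. Following runs of an automaton until they merge is a familiar idea from infix queries [5] and streaming algorithms [10].

For a position $t$, define two sets of *barriers*, omitting undefined terms:
$$A(t)=\{0\}\cup\big\{\max\{\ell<t:\tau(\ell,t)=q\}\ :\ q\in Q\big\},$$
$$B(t)=\{n+1\}\cup\big\{\min\{r>t:\delta(q,s[t,r])\in F\}\ :\ q\in Q\big\}.$$
Each has at most $d+1$ elements. Let $I_\alpha=\{t:\alpha\in A(t)\}$ and $J_\beta=\{t:\beta\in B(t)\}$.

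**Lemma 3.** *When non-empty, $I_\alpha$ is an interval starting at $\alpha+1$, and $J_\beta$ is an interval ending at $\beta-1$.*

*Proof.* The cases $\alpha=0$ and $\beta=n+1$ are clear.

Let $\alpha\in A(t)$ and $0<\alpha<t'\le t$. If some $\ell$ with $\alpha<\ell<t'$ had $\tau(\ell,t')=\tau(\alpha,t')$, then $\tau(\ell,t)=\tau(\alpha,t)$, contradicting $\alpha\in A(t)$. Hence $\alpha\in A(t')$.

Let $\beta\in B(t)$ arise from the state $q$, and let $t\le t'<\beta$. Then $\beta$ arises at $t'$ from the state $\delta(q,s[t,t'])$. ∎

Fix a window $[i,j]$. For $t\in[i,j]$, the nearest barriers outside the window are
$$\alpha(t)=\max\{\alpha\in A(t):\alpha<i\},\qquad \beta(t)=\min\{\beta\in B(t):\beta>j\}.$$

**Lemma 4.** *An occurrence $[\ell,r]\subseteq[i,j]$ belongs to $M(i,j)$ if and only if it belongs to $M(\alpha(\ell)+1,\beta(r)-1)$.*

*Proof.* The second window contains the first, which gives one direction. For the other, let $[\ell',r']$ be an occurrence strictly containing $[\ell,r]$, with $\alpha(\ell)<\ell'$ and $r'<\beta(r)$.

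If $\ell'<\ell$, replace $\ell'$ by the largest $\ell''<\ell$ with $\tau(\ell'',\ell)=\tau(\ell',\ell)$. Since $\ell''\in A(\ell)$ and $\ell''>\alpha(\ell)$, we have $\ell''\ge i$.

If $r'>r$, replace $r'$ by the least $r''>r$ with $\delta(\tau(\ell',r),s[r,r''])\in F$. Since $r''\in B(r)$ and $r''<\beta(r)$, we have $r''\le j$.

The result is an occurrence inside $[i,j]$ that strictly contains $[\ell,r]$. ∎

Whenever $I_\alpha\cap J_\beta\neq\emptyset$, let $\Lambda(\alpha,\beta)$ be the ordered list of the members of $M(\alpha+1,\beta-1)$ that lie inside $I_\alpha\cap J_\beta$. These lists do not depend on the window $[i,j]$. A *slice* is a run of consecutive entries of a list.

**Theorem 1** [decomposition of a window]**.** *For every pattern and sequence there are labels of $O(d^4)$ registers, each naming $O(d^3)$ positions and $O(d^3)$ list entries, such that the following holds for every window $[i,j]$.*

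1. *$M(i,j)$ is a disjoint union of at most $2d+1$ slices and at most $2d^2$ further occurrences.*
2. *The labels of $i$ and $j$ determine this decomposition. Between them, they name the first and last entries of each non-empty slice and both ends of each further occurrence.*

*The lists have total length at most $(d+1)^2n$. For a fixed pattern, the lists and labels can be built in time $O(n)$.*

*Proof. Segments.* By Lemma 3,
$$\alpha(t)=\max\{\alpha\in A(i):\max I_\alpha\ge t\},\qquad \beta(t)=\min\{\beta\in B(j):\min J_\beta\le t\}.\tag{1}$$
Both functions are monotone in $t$ and take at most $d+1$ values. The window therefore splits into at most $2d+1$ *segments*, the maximal intervals on which $(\alpha(t),\beta(t))$ is constant.

The label of $t$ stores $t$, each $\alpha\in A(t)$ together with $\max I_\alpha$, and each $\beta\in B(t)$ together with $\min J_\beta$. The *anchors* of $t$ are the $O(d)$ positions of the form
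$$t,\quad \max I_\alpha,\quad \max I_\alpha+1,\quad \min J_\beta-1,\quad \min J_\beta\qquad(\alpha\in A(t),\ \beta\in B(t)).$$
By (1), the labels of $i$ and $j$ determine the segments and their pairs $(\alpha,\beta)$. Each end of a segment is an anchor of $i$ or of $j$.

*Occurrences inside a segment.* A segment $[c,c']$ with pair $(\alpha,\beta)$ lies in $I_\alpha\cap J_\beta$. By Lemma 4, the members of $M(i,j)$ inside it are exactly the entries of $\Lambda(\alpha,\beta)$ inside it. These form a slice.

For each of its anchors $c$ and each $(\alpha,\beta)\in A(c)\times B(c)$, a label stores the pair and names two entries of $\Lambda(\alpha,\beta)$ by their indices, when they exist: the first that starts at or after $c$, and the last that ends at or before $c$. This determines every slice, including whether it is empty.

*The further occurrences.* Every other member $[\ell,r]$ of $M(i,j)$ contains the right end of a segment other than the last. By Lemma 1 there are at most $2d^2$ of them. To locate them, define
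$$\mathrm{first}(c,\alpha,q)=\min\{\ell':\alpha<\ell'\le c,\ \tau(\ell',c)=q\},$$
$$\mathrm{last}(c,\beta,q)=\max\{r':c\le r'<\beta,\ \delta(q,s[c,r'])\in F\}.$$
Let $c$ be the right end of the segment of $\ell$, and let $c'$ be the left end of the segment of $r$. Both lie in $[\ell,r]$, and we have $\alpha(c)=\alpha(\ell)$ and $\beta(c')=\beta(r)$. By Lemma 4, the occurrence cannot be extended between these two barriers. Hence
$$\ell=\mathrm{first}(c,\alpha(c),\tau(\ell,c)),\qquad r=\mathrm{last}(c',\beta(c'),\tau(\ell,c')).$$
For each of its anchors $c$, a label names all defined positions $\mathrm{first}(c,\alpha,q)$ and $\mathrm{last}(c,\beta,q)$ with $\alpha\in A(c)$, $\beta\in B(c)$ and $q\in Q$. Thus both $\ell$ and $r$ are named.

It remains to pair the named positions. Consider the forest on $[1,n]\times Q$ in which $(t,q)$ has parent $(t+1,\delta(q,s_t))$. An interval $[\ell,r]$ is an occurrence exactly when $(r,e)$ is an ancestor of $(\ell,q_0)$ for some $e\in F$. Ancestry can be read from depth-first entry and exit times [13]. We store these $2d$ numbers with each named position, which takes $O(d^4)$ registers in total.

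We can now find all occurrences inside $[i,j]$ that have named ends and lie in no single segment. They include all the further occurrences. Each of them lies in a member of $M(i,j)$, and that member also lies in no single segment. So the inclusion-maximal ones among them are exactly the further occurrences.

*Construction.* The entries of a list have distinct left ends, and each position lies in at most $(d+1)^2$ sets $I_\alpha\cap J_\beta$. This bounds the total length.

A forward scan computes all $A(t)$ and all $\mathrm{first}(t,\alpha,q)$ with $\alpha\in A(t)$. A backward scan does the same for $B$ and $\mathrm{last}$. A position $t\in I_\alpha\cap J_\beta$ starts a member of $M(\alpha+1,\beta-1)$ exactly when $r=\mathrm{last}(t,\beta,q_0)$ is defined and no state $q$ has both $\mathrm{first}(t,\alpha,q)<t$ and $\mathrm{last}(t,\beta,q)\ge r$. That member is $[t,r]$. For fixed $d$, the lists and labels thus take constant time per position. ∎

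### 4.2 Establishing the Properties of a Pattern

In any word, put an *opening mark* on the first letter and a *closing mark* on the last letter of every maximal occurrence. By Lemma 1, the $k$-th opening mark matches the $k$-th closing mark.

The correctly marked words are definable in monadic second-order logic, so they form an effectively regular language [6]. Let $\mathcal B$ be a deterministic automaton for this language, with $D$ states, all reachable and all able to reach acceptance.

A state $p$ of $\mathcal B$ is *elastic* if some non-empty unmarked word $z_p$ leads from $p$ to $p$. A maximal occurrence is *elastic* if $\mathcal B$ is in an elastic state at some position strictly inside it.

**Lemma 5.** *A pattern is many-long if and only if words can have arbitrarily many elastic maximal occurrences. It is all-long if and only if this holds among the words whose maximal occurrences are all elastic.*

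*Proof.* Inserting $z_p^{\,k}$ at each position where $\mathcal B$ is in an elastic state $p$ gives another correctly marked word. It lengthens every elastic occurrence by at least $k$.

Conversely, each mark within a maximal occurrence $[\ell,r]$ belongs to a maximal occurrence that contains $\ell$ or $r$. By Lemma 1, at most $2d$ letters of $[\ell,r]$ are marked, and these include its first and last letters. If its length exceeds $2dD$, it has $D$ consecutive unmarked letters. A state repeats along them, so the occurrence is elastic. ∎

A *loop* is a correctly marked word $uyv$ such that $y$ contains an opening mark and leads from the state reached after $u$ back to that state. Its *depth* is the number of opening marks of $u$ minus the number of closing marks of $u$.

**Lemma 6.**

1. *A pattern is scattered if and only if it has a loop with $y$ mixed.*
2. *A many-long pattern has a loop of positive depth in which $y$ starts at an elastic state. If the pattern is all-long, we can also require every maximal occurrence of $uyv$ to be elastic.*

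*Proof.* For item 1, take $D+1$ factors as in Definition 3. Two of them start in the same state of $\mathcal B$, and the word between their starts is the required $y$. Conversely, the words $uy^kv$ satisfy Definition 3.

For item 2, take a word from Lemma 5 with at least $dD+1$ elastic maximal occurrences. By Lemma 1, taking every $d$-th one gives $D+1$ that are pairwise disjoint. Choose a position with an elastic state strictly inside each. Two of these states coincide, and we let $y$ be the word between the two positions. It contains the opening mark of the later occurrence. The earlier occurrence is still open after $u$, so the depth is positive. ∎

**Theorem 2.** *The four properties of Section 3 are decidable. Whether a pattern is oscillating can be decided in time polynomial in $d$.*

*Proof.* We claim that a pattern is oscillating exactly when there are a state $e\in F$, a state $e'$ reachable from $e$, and a mixed word $W$ with $\delta(q_0,W)=\delta(e',W)=e$. This is a reachability question in $Q\times Q$, with two flags that record the letters $<$ and $>$.

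If the condition holds, take $w=W$ and let $w'$ lead from $e$ to $e'$. Conversely, the states $\delta(q_0,w(w'w)^k)$ are eventually periodic in $k$. So the exponents $k$ and $k+m$ give the same state $e\in F$ for some $m>k$. The word $w(w'w)^{k+m}$ begins and ends with non-overlapping copies of $W=w(w'w)^k$. Take for $e'$ the state reached before the second copy.

By Lemma 6, being scattered asks for a closed walk in $\mathcal B$ that contains $<$, $>$ and an opening mark. For the last two properties, give the opening marks of elastic occurrences a special colour, which preserves effective regularity. By Lemma 5, each property then asks whether a regular language has words with arbitrarily many coloured marks. This is again a search for a cycle. ∎

### 4.3 Sufficient Conditions for a Constant Number of Registers

We now attach extra data to the positions and entries named in Theorem 1.

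**Lemma 7.** *Suppose that the pattern is not oscillating. Let $[\ell,r]$ be an occurrence with $s[\ell,r]$ mixed, and let $e=\tau(\ell,r)$. Let $r_0$ be least such that $s[\ell,r_0]$ is mixed and $\tau(\ell,r_0)=e$. Let $\ell_0$ be greatest such that $s[\ell_0,r]$ is mixed and $\tau(\ell_0,r)=e$. Then $\ell\le\ell_0<r_0\le r$.*

*Proof.* The outer inequalities are clear. If $r_0\le\ell_0$, put $w=s[\ell_0,r]$ and $w'=s[r_0,\ell_0]$. Then $\delta(q_0,w)=e$ and $\delta(e,w'w)=\tau(\ell,r)=e$. Hence $w(w'w)^*\subseteq\mathcal L$, a contradiction. ∎

**Theorem 3** [the `Sum` aggregator]**.** *With `Sum`, the features `one`, `width` and `surf` have cost $O(d^4)$ for every pattern. The features `max` and `min` have cost $O(d^5)$ for every pattern that is not oscillating.*

*Proof.* To each named entry $o$, attach three sums of $f$ over its list: $\mathrm{pre}(o)$ up to and including $o$, $\mathrm{suf}(o)$ from $o$ onwards, and the total $\mathrm{tot}(o)$. By Theorem 1,
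$$R(i,j)=\sum_{\text{non-empty slices }o,\dots,o'}\big(\mathrm{pre}(o')+\mathrm{suf}(o)-\mathrm{tot}(o)\big)\ +\sum_{\text{further occurrences }o}f(o).\tag{2}$$
Each term of the first sum is the identity of [3], applied to one list. It remains to evaluate a single occurrence $[\ell,r]$ from data attached to $\ell$ and $r$. For `one`, `width` and `surf`, positions and prefix sums of $x$ suffice.

Consider `max`; the feature `min` is symmetric. Prefix counts of $<$ and $>$ tell whether $s[\ell,r]$ is mixed. If it is not, the feature is $\max(x_{\ell+b_\sigma},x_{r-a_\sigma})$.

Otherwise, the forest in the proof of Theorem 1 gives $e=\tau(\ell,r)$. By Lemma 7, the core is
$$[\ell+b_\sigma,\ \min(r_0,r-a_\sigma)]\ \cup\ [\max(\ell_0,\ell+b_\sigma),\ r-a_\sigma].$$
The position $r_0$ depends only on $\ell$ and $e$, and the first interval ends in $[r_0-a_\sigma,r_0]$. For each $e\in F$, we attach to $\ell$ the position $r_0$ and the $a_\sigma+1$ possible maxima. We treat $r$ symmetrically. This adds $O(d^2)$ registers per named position. ∎

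For the other aggregators we need two elementary labellings.

**Lemma 8.** *Consider a sequence of at most $n$ integers of absolute value $n^{O(1)}$. The maximum and minimum of a range can be obtained from labels at its two ends using*

1. *$O(\log n)$ registers, for all ranges;*
2. *$O(K)$ registers, for the ranges that split into at most $K$ monotone pieces.*

*Proof.* Each label holds its own index and value.

For item 1, it also holds the extrema from its index to both ends of every dyadic interval containing that index. A range with two or more elements is split by the two halves of the least dyadic interval containing it.

For item 2, start at the index and cut the rest of the sequence greedily into longest monotone pieces. Store the indices and values at the ends of the first $K$ pieces. These pieces cover every admissible range that starts at the index. The extrema of such a range occur at stored indices inside it or at its last index. ∎

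**Theorem 4.** *Every triple $(g,f,\sigma)$ has cost $O(\log n)$. For $g\in\{\mathtt{Max},\mathtt{Min}\}$, the cost is $O(1)$ in each of the following cases:*

1. *$f=\mathtt{one}$;*
2. *$f=\mathtt{width}$, $g=\mathtt{Max}$, and $\sigma$ is not many-long;*
3. *$f=\mathtt{width}$, $g=\mathtt{Min}$, and $\sigma$ is not all-long;*
4. *$f=\mathtt{surf}$, and $\sigma$ is neither scattered nor many-long.*

*Proof.* For the general bound, apply Lemma 8(1) to $x$ and to the feature values along each list. To each named entry attach its label. To each named position $t$ attach the labels of $t+b_\sigma$ and $t-a_\sigma$, where these exist. Together with prefix sums, these evaluate every slice and every further occurrence.

Case 1 depends only on whether $M(i,j)$ is empty, which Theorem 1 tells us.

In the other cases, the further occurrences are evaluated as in Theorem 3. Choose $K$ such that the relevant definitions fail for $k=K$. Say that an occurrence of length $m$ has *class* $\min(m,K)$. Split each list into $K$ sublists by class, and label the feature values of each sublist by Lemma 8(2), allowing $K^2$ pieces.

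To each named entry attach, for every class, the nearest entry of that class at or after it and the nearest at or before it, with their labels. We can then tell which classes meet a slice. We can also evaluate a class within a slice whenever its values split into at most $K^2$ monotone pieces.

*Case 2.* The width is constant in each class below $K$. Class $K$ has fewer than $K$ members in $M(i,j)$.

*Case 3.* If $M(i,j)$ has a member of length less than $K$, we detect this and ignore class $K$. Otherwise $M(i,j)$ has fewer than $K$ members.

*Case 4.* Class $K$ again has fewer than $K$ members. Consider the entries of a class $m<K$ in one slice. Group them greedily from the left: add an entry to the current group unless the word spanned by the enlarged group would be mixed, and in that case start a new group. Within a group of two or more entries, $x$ is monotone and the cores have equal size. The surfaces are therefore monotone.

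Let $p_1<p_2<\cdots$ be the left ends of the groups. Each word $s[p_k,p_{k+1}+m]$ is mixed. Since $p_{k+K}\ge p_{k+1}+m$, each word $s[p_k,p_{k+K}]$ is mixed too, and it begins with the first letter of a member of $M(i,j)$. With $K^2+1$ groups, the signature of the window would have $K$ non-overlapping factors of this kind, contrary to the choice of $K$. So there are at most $K^2$ groups. ∎

### 4.4 Necessity of These Conditions

The next lemma is a known type of bound. Its proof is the argument of Gavoille, Peleg, Pérennes and Raz [11], which was also used for flows in [14]. We include it for completeness.

**Lemma 9.** *Suppose that every integer sequence $\theta\in[0,N]^N$ is labelled so that, for $h<h'$, the value $\max(\theta_h,\dots,\theta_{h'})$ is a fixed function of the labels of $h$ and $h'$. Then some label has $\Omega(\log^2N)$ bits. The same holds for minima.*

*Proof.* Consider complete binary trees of height $H$ whose internal nodes have colours in $[1,\gamma]$. Let $G(H,\gamma)$ be the least size of a set of labels with which the leaves of all such trees can be labelled, so that the colour of the lowest common ancestor of two leaves is a fixed function of their labels, taken in left-to-right order.

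Fix an optimal scheme and a colour $c$. Take a tree $T$ of height $H-1$ coloured by pairs from $[1,\gamma]^2$. Join its two coordinate copies under a root of colour $c$, and label each leaf of $T$ by the pair of labels of its two copies. This is a valid scheme for $(H-1,\gamma^2)$, and every pair that it uses decodes to $c$.

Summing over $c$ gives $G(H,\gamma)^2\ge\gamma\,G(H-1,\gamma^2)$. Since $G(0,\gamma)=1$, induction gives $G(H,\gamma)\ge\gamma^{H/2}$.

Now list the nodes in in-order. Give the leaves the value $0$, and give a node of height $k\ge1$ and colour $c$ the value $(k-1)\gamma+c$. The maximum between two leaves is the value of their lowest common ancestor. For $H=\lfloor\frac12\log_2N\rfloor$ and $\gamma=2^H$, this sequence, padded with zeros, lies in $[0,N]^N$. So at least $2^{H^2/2}$ labels are needed. For minima, replace $\theta_h$ by $N-\theta_h$. ∎

**Theorem 5.** *The cost is $\Omega(\log n)$ in each of the following cases:*

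1. *$f\in\{\mathtt{max},\mathtt{min}\}$, $g$ is any of the three aggregators, and $\sigma$ is oscillating;*
2. *$f\in\{\mathtt{surf},\mathtt{max},\mathtt{min}\}$, $g\in\{\mathtt{Max},\mathtt{Min}\}$, and $\sigma$ is scattered;*
3. *$f=\mathtt{width}$, and either $g=\mathtt{Max}$ with $\sigma$ many-long, or $g=\mathtt{Min}$ with $\sigma$ all-long;*
4. *$f=\mathtt{surf}$, $g\in\{\mathtt{Max},\mathtt{Min}\}$, and $\sigma$ is many-long.*

*Proof.* From $\theta\in[0,N]^N$ we build a sequence whose length and absolute values are $N^{O(1)}$, together with positions $i_h$ and $j_h$ for $1\le h\le N$. For $h<h'$, write $\theta^+$ and $\theta^-$ for the maximum and minimum of $\theta_h,\dots,\theta_{h'}$. In each case, $R(i_h,j_{h'})$ will determine $\theta^+$, or will determine $\theta^-$, through a function independent of $\theta$.

This suffices. Take $N=n^{\Omega(1)}$ and pad the sequence to length $n$, which changes no existing window. Label $h$ by the labels of $i_h$ and $j_h$. Lemma 9 then forces $\Omega(\log^2n)$ bits, that is, $\Omega(\log n)$ registers.

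*Levels.* Let $y$ be mixed. There is a periodic sequence $\pi$ with signature $yyy\cdots$: at each $<$ rise by the number of letters $>$ in $y$, and at each $>$ fall by the number of letters $<$ in $y$.

Divide $y^{EN}$ into $N$ *blocks* of $E\ge2$ copies of $y$. Add to $\pi$ a step function, the *level*, which equals $\theta_h$ on the first $E-1$ copies of block $h$. In the last copy of block $h<N$, the level jumps to $\theta_{h+1}$. The jump is placed at a letter $<$ if it is upwards and at a letter $>$ if it is downwards. The signature is unchanged.

*Case 1.* Use levels with $y=ww'$ from Definition 2 and $E=4$. Let $i_h$ be the start of block $h$. Let $j_h$ be the end of the prefix $w$ of the third copy in block $h$.

The window $[i_h,j_{h'}]$ has its signature in $y^*w\subseteq\mathcal L$, so it is its own unique maximal occurrence. It meets only the levels $\theta_h,\dots,\theta_{h'}$. Since $a_\sigma,b_\sigma\le|w|$, its core contains the second copy of each of the blocks $h,\dots,h'$. Its contribution is therefore $\max\pi+\theta^+$ for the feature `max`, and $\min\pi+\theta^-$ for the feature `min`.

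*Common setting for cases 2 and 3.* Take a loop $uyv$ of depth $\Delta$ from Lemma 6. Both $uv$ and $uyv$ are correctly marked, so $y$ has the same number $\kappa\ge1$ of opening and closing marks. Put $E=\Delta+2$ and consider $uy^{EN}v$, with the copies of $y$ divided into blocks as above.

Number the opening marks and the closing marks within $y^{EN}$ separately. Opening mark $\mu$ matches closing mark $\mu+\Delta$, when the latter exists. Call $\mu\bmod\kappa$ the *phase* of this occurrence. The occurrences opened in the first copy of a block include all phases, and they end within the first $E-1$ copies of that block. For block $h$, let $i_h$ be the left end of the first of them and $j_h$ the right end of the last.

By Lemma 1(3), $M(i_h,j_{h'})$ consists exactly of the occurrences opened from the first copy of block $h$ through the first copy of block $h'$. In particular, none of them uses a letter of the last copy of block $h'$.

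We will let block $h$ depend on the parameter $\theta_h$, keeping the marks, in such a way that the feature of an occurrence is non-decreasing in the parameters that it meets. Let $\varphi_\nu(t)$ be the feature of phase $\nu$ when all parameters equal $t$. A member of $M(i_h,j_{h'})$ of phase $\nu$ then has its feature between $\varphi_\nu(\theta^-)$ and $\varphi_\nu(\theta^+)$. Both bounds are attained, by occurrences opened in first copies. Hence
$$R(i_h,j_{h'})=\max_\nu\varphi_\nu(\theta^+)\ \text{ for }\mathtt{Max},\qquad R(i_h,j_{h'})=\min_\nu\varphi_\nu(\theta^-)\ \text{ for }\mathtt{Min}.\tag{3}$$

*Case 2.* Here $y$ is mixed, and we use $\theta_h$ as the level of block $h$. On the window, the sequence lies pointwise between $\pi+\theta^-$ and $\pi+\theta^+$, so (3) holds. Each $\varphi_\nu$ is affine, with slope $1$ for `max` and `min`, and with slope equal to the width for `surf`. Both functions in (3) are thus strictly increasing.

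*Case 3.* In each copy of $y$ in block $h$, insert $z_p^{\,\theta_h}$ before every letter that is read from an elastic state $p$. The word remains correctly marked and has length $O(N^2)$. Realise it by a sequence that starts at $0$ and has steps $+1$, $0$ and $-1$.

The width of an occurrence is a constant depending on its phase, plus the total length inserted inside it. So (3) holds, and each $\varphi_\nu$ is affine with non-negative slope.

Since $y$ starts at an elastic state, any phase that passes from one copy into the next has positive slope. Since $\Delta\ge1$, the last occurrence opened in a copy does so. Hence $\max_\nu\varphi_\nu$ is strictly increasing beyond some constant $t_0$. Using the parameters $t_0+\theta_h$ settles `Max`.

If the pattern is all-long, a phase that stays within one copy corresponds to a maximal occurrence of $uyv$, and that occurrence is elastic. All slopes are then positive. So $\min_\nu\varphi_\nu$ is strictly increasing, which settles `Min`.

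*Case 4.* Take the sequences built for `Max` in case 3. Let $m=O(N^2)$ bound all their lengths and absolute values, and put $S=2m^2+1$. After adding $S$ to every value, each surface is within $m^2$ of $S$ times the width. The largest surface therefore determines the largest width. After subtracting $S$ instead, the smallest surface determines the largest width. ∎

### 4.5 Synthesis

**Theorem 6** [classification]**.** *For every pattern $\sigma$, the cost of $(g,f,\sigma)$ is $\Theta(\log n)$ when the condition in Table 1 holds, and $O(1)$ otherwise. It is decidable which case applies.*

| $g\ \backslash\ f$ | `one` | `width` | `surf` | `max`, `min` |
|---|---|---|---|---|
| `Sum` | never | never | never | oscillating |
| `Max` | never | many-long | scattered or many-long | always |
| `Min` | never | all-long | scattered or many-long | always |

**Table 1.** When a window equation needs $\Theta(\log n)$ registers.

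*Proof.* Theorems 3 and 4 give the upper bounds, and Theorem 5 gives the lower bounds. For the entries marked "always", every pattern is oscillating or scattered by Lemma 2. Theorem 2 gives decidability. ∎

The rows `Max` and `Min` do differ. For the pattern ${=}^+\mid{<}\mid{>}$ of Example 2, the smallest width has cost $O(1)$ and the largest width has cost $\Theta(\log n)$.

**Corollary 1.** *Consider the 22 catalogue patterns listed in [3, Table 1].*

- *With `Sum`, `Zigzag` has cost $\Theta(\log n)$ for the features `max` and `min`. Every other pair of a pattern and a feature has cost $O(1)$.*
- *With `Max` or `Min`, the cost is $O(1)$ for the feature `one`, and for the feature `width` on the five patterns with a finite language. It is $\Theta(\log n)$ otherwise.*

*Proof.* An oscillating pattern has words with arbitrarily many changes between $<$ and $>$. Only `Zigzag` has such words, and it is oscillating. The words $({<}{>}{<}{=})^k$ show that it is scattered. The other patterns are scattered by Lemma 2.

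A pattern with a finite language is neither many-long nor all-long. The other 17 patterns are all-long. Ten of them have the witnesses below, and the remaining seven follow by exchanging $<$ and $>$.

| Patterns | Witness |
|---|---|
| `Inflexion`, `Peak`, `Summit` | $({<}^k{>}^k)^k$ |
| `Plateau`, `ProperPlateau` | $({<}{=}^k{>})^k$ |
| `IncTerrace` | $({<}{=}^k{<})^k$ |
| `IncSeq`, `StrictlyIncSeq` | $({<}^k{>})^k$ |
| `SteadySeq` | $({=}^k{<})^k$ |
| `Zigzag` | $(({<}{>})^k{<}{=})^k$ |

The claims now follow from Theorem 6. ∎

The lower bounds restrict equations that read only two labels. A checker that may read anywhere in memory can use Theorem 1 in every case.

**Corollary 2.** *Fix any pattern, and any feature and aggregator of Section 2. On a word RAM, after $O(n)$ preprocessing time, the contribution of any window can be computed in constant time.*

*Proof.* Build the lists and labels of Theorem 1. On $x$, and then on the feature values of each list, build prefix sums and range minimum and maximum structures. These take linear time to build and answer queries in constant time [4]. Each window needs a constant number of queries. ∎

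## 5 Conclusion

For all regular patterns, five features and three aggregators, we have determined when the contribution of a window follows from a constant number of registers at its ends. For sums of `one`, `width` and `surf` this is always possible, through Equation (2). The two `Zigzag` failures observed in [3] cannot be repaired by any equation with $o(\log n)$ registers.

We have not shown that the exponents in $O(d^4)$ and $O(d^5)$ are optimal. It also remains open whether the constant-cost cases for `Max` and `Min` can always be handled with a number of registers polynomial in $d$.
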